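# A Square-Root Law for Contextual Negotiation with Linear Threshold Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

NegUCB (Li et al., 2024) learns to negotiate from accept/reject feedback, with a regret bound in which the bid cardinality does not appear. This paper asks how far that guarantee extends to counterparts that accept exactly when a hidden linear score of the bid features exceeds a reservation value. We assume a fixed number $d\ge2$ of features, noiseless replies, and a fixed bid set $B$.

In multi-issue negotiation with $n$ values in total, regret $n^{O_d(1)}\sqrt{|B|}$ per counterpart is achievable for arbitrary real contexts. For pairwise coprime issue sizes and long horizons, this is optimal in the worst case up to the polynomial factor. For trades of at most $\gamma$ out of $n$ items, with fixed $\gamma\ge d-1$ and $O(\log n)$-bit contexts, the worst-case exponent of $n$ lies between $\lfloor(\gamma+d-1)/2\rfloor$ and $\gamma/2+d-1$. It equals the former when $d=2$, and when $d=3$ and $\gamma$ is even. The upper bounds follow from a new vertex count, which also shows that every $d$-dimensional projection of a 0/1 knapsack polytope with $N$ variables has at most $2^{N/2}N^{O_d(1)}$ vertices.

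## 1. Introduction

An agent that bargains over bundles has far more bids than it can try, and each reply gives it one bit. Li et al. (2024) address this by describing a bid through the sum of the features of its items. Their Theorem 3.5 bounds the regret in terms of parameter norms and effective dimensions, and they emphasize its independence of the bid cardinality.

That theorem treats the acceptance label itself as a kernel function plus noise. The counterpart simulated in their Section 4.2 behaves differently: it accepts when a score is positive. We study the simplest such counterpart, whose score is affine. Two difficulties arise.

**Uninformative replies:** only $d+1$ numbers are hidden, but there may be many beneficial bids that must be tested one at a time.

**Additive structure:** $n$ item contexts determine all bid contexts. A lower bound must therefore control every combination of items, and an upper bound must exploit this dependence.

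We show that the resulting price is roughly the square root of the number of bids. The exponent $1/2$ is forced by two features, and no fixed number of additional features increases it.

There are three contributions. First, Section 3.2 bounds the number of extreme bids on either side of a threshold, by combining meet-in-the-middle with the Borsuk–Ulam theorem. Second, Section 3.3 derives regret bounds that hold for every horizon and every sequence of benefit functions. Lastly, Section 4 constructs hard instances for multi-issue negotiation and trading.

## 2. Related Work

### 2.1. Negotiation and Bandits

When a continuous price is available, noiseless threshold feedback permits regret $O_d(\log\log T)$ (Liu et al., 2021). The bids of Li et al. (2024) are discrete. Han et al. (2021) prove lower bounds of order $\sqrt{n^\gamma T}$ for adversarial combinatorial bandits with non-polynomial links, but every item there has its own unknown value.

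Our learner uses two classical ideas: centerpoint hypotheses (Maass and Turán, 1994) and verification on a specifying set (Hegedüs, 1995). What is new is the bound on the size of that set.

### 2.2. Projections of Knapsack Polytopes

Carstensen (1983) showed that parametric knapsack problems can have superpolynomially many breakpoints; see Nemesch et al. (2025) for a survey. The multi-parameter bounds of Michini and Wang (2026) require few edge directions or short integer objectives.

The closest upper bound is that of Bernholt et al. (2009). The sums of two planar point sets that satisfy a linear constraint have near-linearly many extreme points, which already gives the case $d=2$ of Lemma 3.2(ii). This fails in three dimensions, where a sum of two sets can have quadratically many extreme points. Splitting the issues into $d$ groups and applying Weibel's (2012) bound for Minkowski sums gives, under an equality constraint, only the exponent $1-1/d$. We know of no earlier bound with exponent $1/2$ for $d\ge3$.

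The exponent $\lceil\gamma/2\rceil$ also appears in Erickson's (1999) lower bound for $\gamma$-SUM in restricted linear decision trees, which Ailon and Chazelle (2005) connected to codes. All $n$ inputs are unknown in that problem. One of our constructions squares an integer by interpolation, an idea of Toom (1963) that Frijio (2026) also uses to produce points on a parabola.

Table 1 collects our bounds.

**Table 1.** Worst-case regret per counterpart over long horizons. The first three rows fix $\gamma\ge d-1$, assume $O(\log n)$-bit contexts, and omit logarithmic factors.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $d=2$ | $n^{\lceil\gamma/2\rceil}$ | $n^{\lceil\gamma/2\rceil}$ |
| $d=3$ | $n^{\lfloor\gamma/2\rfloor+1}$ | $n^{\lceil\gamma/2\rceil+1}$ |
| fixed $d\ge4$ | $n^{\lfloor(\gamma+d-1)/2\rfloor}$ | $n^{\lfloor\gamma/2\rfloor+d-1}$ |
| fixed $d\ge2$, coprime issue sizes, any $\gamma$ | $\gamma^{-5}\sqrt{\lvert B\rvert}$ | $n^{O_d(1)}\sqrt{\lvert B\rvert}$ |

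## 3. Methodology

Logarithms are binary, $[\gamma]=\{1,\dots,\gamma\}$, and sums of sets are Minkowski sums. Subscripts on $O$ and $\Omega$ list the parameters on which the constants depend. If items $w$ carry labels $g_w$ and $b$ is a set of items, then $g(b)=\sum_{w\in b}g_w$.

### 3.1. Negotiation Formulation

There are $n\ge2$ items with known contexts $y_w\in\mathbb R^d$, collected in a matrix $Y$. As in Assumption 3.1 of Li et al. (2024), a bid $b$ has context $y(b)$. We say that $Y$ has *precision* $L\ge1$ if its entries are integers of absolute value at most $2^L$. The bid set $B$ takes one of two forms.

- **Multi-issue negotiation.** The items are partitioned into $\gamma$ issues of sizes $q_1,\dots,q_\gamma\ge1$. A bid is a *transversal*: it has one item from each issue.
- **Trading.** A bid is a nonempty set of at most $\gamma$ items. Whether an item is given or requested is recorded in the sign of its context.

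**Assumption 3.1.** Each of the $m$ counterparts has a fixed hidden state $(u,c)\in\mathbb R^d\times\mathbb R$, and accepts $b$ exactly when $\langle u,y(b)\rangle>c$. Every bid in $B$ is valid at every step, and the reply is the only feedback.

At step $t$, the learner sees the identity of the counterpart and a benefit function $f_t:B\to[0,1]$. It proposes $b_t$ and observes the acceptance $r_t(b_t)\in\{0,1\}$. Its regret is
$$\sum_{t=1}^T\Big(\max_{b\in B}r_t(b)f_t(b)-r_t(b_t)f_t(b_t)\Big).$$
Let $\mathcal R_T(Y)$ be the least expected regret that a randomized learner can guarantee over all hidden states, arrival orders, and benefit functions.

### 3.2. Learning from Extreme Bids

For $H\subseteq B$, let $\nu(H)$ be the number of vertices of $\operatorname{conv}\{y(b):b\in H\}$. Put
$$\kappa_d=\min\Big\{\binom d2,\ 2d-2\Big\},$$
so that $\kappa_2=1$ and $\kappa_3=3$.

**Lemma 3.2.** Let $d\ge2$ and $H=\{b\in B:h(b)\ge c\}$, for real labels $h_w$ and real $c$.

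(i) In multi-issue negotiation with arbitrary real contexts, $\nu(H)\le n^{O_d(1)}\sqrt{|B|}$.

(ii) In either task, if $Y$ has precision $L$ and $h_w=\langle u,y_w\rangle$ for some $u$, then
$$\nu(H)=O_{\gamma,d}\big(L^d\,n^{\lfloor(\gamma+\kappa_d)/2\rfloor}\big).$$

Applying (i) to $N$ issues of size two gives the knapsack bound in the abstract.

The proof shows that an extreme bid is almost determined by about half of its items. Each part of the bid is optimal for a convex cell of linear objectives. The Borsuk–Ulam theorem yields a nearly even split for which averaged cells of the two parts have the same shape. Given one part and a short record of that shape, a volume argument leaves few possibilities for the other.

The learner runs a separate copy of the following procedure for each counterpart.

**Algorithm 1.**

1. Let $\Theta$ contain one state $(u,c)$ for each possible acceptance set in $B$.
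2. Take a centerpoint of $\Theta$, and let $H$ be the set of bids that it accepts.
3. Propose one bid for each vertex of $\operatorname{conv}y(H)$ and of $\operatorname{conv}y(B\setminus H)$.
4. If a reply disagrees with $H$, delete the inconsistent states from $\Theta$ and return to step 2.
5. Otherwise, maximize $\mathbf 1[b\in H]f_t(b)$ at every later step.

### 3.3. Theoretical Analysis

**Theorem 3.3.** Fix $d\ge2$, and consider multi-issue negotiation under Assumption 3.1.

(a) For every real $Y$ and every $T$,
$$\mathcal R_T(Y)\le m\,n^{O_d(1)}\sqrt{|B|}.$$

(b) If the issue sizes are pairwise coprime, some integer $Y$ satisfies, for every $T$,
$$\mathcal R_T(Y)\ge\frac12\min\Big\{T,\ m\Big\lfloor\frac{\sqrt{|B|}}{32\gamma^5}\Big\rfloor\Big\}.$$

For example, let the issue sizes be the first $\gamma$ primes. Then $n=|B|^{o(1)}$ as $\gamma\to\infty$, and both bounds are $m|B|^{1/2+o(1)}$ for large $T$.

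**Theorem 3.4.** Fix $d\ge2$ and $\gamma\ge d-1$. Under Assumption 3.1, consider trading, or multi-issue negotiation with equal issue sizes.

(a) For every $Y$ of precision $L$ and every $T$,
$$\mathcal R_T(Y)=O_{\gamma,d}\big(m\,L^d\,n^{\lfloor(\gamma+\kappa_d)/2\rfloor}\log n\big).$$

(b) For all large $n$, some $Y$ of precision $O_{\gamma,d}(\log n)$ satisfies, for every $T$,
$$\mathcal R_T(Y)=\Omega_{\gamma,d}\big(\min\{T,\ m\,n^{\lfloor(\gamma+d-1)/2\rfloor}\}\big).$$

The exponents agree for $d=2$, and for $d=3$ with even $\gamma$. The trading experiment of Li et al. (2024) has $\gamma=4$ and names three item features. For those parameters the exponent is exactly $3$.

These lower bounds do not contradict their Theorem 3.5, but they limit every extension of it. Take $d=2$ and $T=mn^{\lceil\gamma/2\rceil}$. A guarantee of the form $C\sqrt T$ that covers threshold counterparts must then have $C=\Omega_\gamma(\sqrt m\,n^{\gamma/4})$, whatever kernel or algorithm is used.

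## 4. Hard Instances

Both lower bounds use the benefit function of the trading experiment of Li et al. (2024). The first feature is a signed cost, and the benefit is $1$ if the net cost $y(b)_1$ is at most zero, and $0$ otherwise.

A *squaring scheme of size $N$* consists of labels $g_w\in\mathbb Z^r$, $p_w\in\mathbb Z^{d-1}$, $s_w\in\mathbb Z$ on the items of $\gamma$ issues, and a target $g^0\in\mathbb Z^r$. We require that every transversal with $g(b)=g^0$ satisfy
$$s(b)=\|p(b)\|^2,$$
and that $p(b)$ take at least $N$ values on these transversals.

**Lemma 4.1.** Suppose that a squaring scheme has size $N$, and that the entries of its labels and target have absolute value at most an integer $W\ge2$. Then some $Y$ of precision $O((r+\gamma)\log(\gamma dW))$ satisfies
$$\mathcal R_T(Y)\ge\tfrac12\min\{T,\ m\lfloor N/2\rfloor\}$$
in both multi-issue negotiation and trading.

### 4.1. Multi-issue Negotiation

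Here each issue holds one residue of an integer, and squaring is carried out residue by residue.

**Lemma 4.2.** Pairwise coprime issue sizes admit a squaring scheme of size at least $\sqrt{|B|}/(16\gamma^5)$.

With Lemma 4.1, this gives Theorem 3.3(b).

### 4.2. Trading

For fixed $\gamma$, residues are replaced by values of a polynomial. This gains a factor of order $\sqrt n$ when $\gamma$ is odd, and additional features gain more.

**Lemma 4.3.** Fix $\gamma\ge d-1\ge1$. For large $q$, there is a squaring scheme on $\gamma$ issues of size $q$ that has size $\Omega_{\gamma}(q^{\lfloor(\gamma+d-1)/2\rfloor})$, with $r\le\gamma$ and $W=q^{O_\gamma(1)}$.

Take $q=\lfloor n/\gamma\rfloor$, and let any surplus items duplicate existing ones. Lemma 4.1 then gives Theorem 3.4(b).

## 5. Conclusion

Against linear threshold counterparts, a fixed number of additive features reduces the worst-case cost of learning to roughly the square root of the number of bids. It cannot remove the dependence on bid cardinality.

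The exact exponent for fixed $\gamma$ remains open for general $d\ge3$, and our lower bound does not match the upper bound for binary issues. The upper bounds assume noiseless replies and a fixed bid set, and make no claim about running time. The hard instances have small margins relative to the size of their contexts.

## A. Proofs

Appendix A.1 proves Lemma 3.2, and Appendix A.2 deduces the regret upper bounds. Appendices A.3–A.5 prove the lemmas of Section 4. We use the following standard facts.

- **Borsuk–Ulam.** A continuous map $\mathbb S^j\to\mathbb R^j$ takes equal values at some antipodal pair.
- **John.** An origin-symmetric convex body $D\subset\mathbb R^k$ has a unique inscribed ellipsoid $\mathcal E$ of maximum volume. It varies continuously with $D$, and $D\subseteq\sqrt k\,\mathcal E$.
- **Centerpoints.** Every finite nonempty $\Theta\subset\mathbb R^j$ has a centerpoint: each closed halfspace containing it contains at least $|\Theta|/(j+1)$ members of $\Theta$.
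- **Sauer.** Halfspaces cut at most $(N+1)^{j+1}$ subsets from $N$ points of $\mathbb R^j$.
- **Spanners** (Awerbuch and Kleinberg, 2008). Let a compact set $X$ span $\mathbb R^k$. A *spanner* of $X$ is a tuple $v_1,\dots,v_k\in X$ of maximum absolute determinant. Cramer's rule gives $X\subseteq\sum_j[-v_j,v_j]$.

### A.1. Proof of Lemma 3.2

Put $k=d-1$. We work with multi-issue bids until the last paragraph of this proof.

#### A.1.1. Balanced splits

Fix $\kappa\ge1$. Call $A\subseteq[\gamma]$ *light* if
$$|A|\le\frac{\gamma+\kappa}2\qquad\text{and}\qquad\prod_{i\in A}q_i\le\sqrt{n^\kappa|B|}.$$
Write $\bar A=[\gamma]\setminus A$. The next lemma uses Gale's alternating moment curve, as in Bárány (1978).

**Lemma A.1.** There are a family $\mathcal P$ of at most $(\gamma+1)^{\kappa+1}$ subsets of $[\gamma]$ and continuous weights $\lambda_S:\mathbb S^{\kappa-1}\to[0,1]$, for $S\in\mathcal P$, that sum to one and have the following property. For every $\sigma$, there is a light set $A$ with $\bar A\in\mathcal P$ such that
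$$\lambda_S(\sigma)>0\ \Rightarrow\ S\subseteq A,\qquad\qquad\lambda_S(-\sigma)>0\ \Rightarrow\ S\supseteq\bar A.$$

*Proof.* Order the issues so that $q_1\le\dots\le q_\gamma$. Let $F_\sigma$ be the polynomial of degree less than $\kappa$ with coefficient vector $\sigma$, and set
$$P_t(\sigma)=\{i\in[\gamma]:(-1)^iF_\sigma(i)>t\}.$$
Let $\mathcal P$ consist of all these sets. Sauer's bound controls its size.

We claim that the complement $A_0$ of $P_0(\sigma)$ is light. Suppose that $A_0$ contains $i,\dots,i+j$, with $j\ge1$. Let $G$ be the monic factor of $F_\sigma$ that collects its roots in $[i,i+j]$, with multiplicity. The quotient $F_\sigma/G$ has constant sign on this interval. Hence the terms of
$$\sum_{l=0}^j(-1)^l\binom jlG(i+l)$$
all have the same weak sign. If $\deg G<j$, the sum vanishes and $G$ has $j+1$ zeros, which is impossible. Thus $\deg G\ge j$.

Summing over maximal runs, at most $\kappa-1$ indices $i$ have $i,i+1\in A_0$. All but at most $\kappa$ elements $i\in A_0$ therefore have $i+1\in P_0(\sigma)$. Consequently
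$$|A_0|\le\kappa+\gamma-|A_0|,\qquad\prod_{i\in A_0}q_i\le n^\kappa\prod_{i\notin A_0}q_i,$$
which proves the claim.

Subsets of light sets are light. Hence the sets of $\sigma$ for which $P_\eta(\sigma)$ has a light complement are open, and they increase to the whole sphere as $\eta\downarrow0$. By compactness, one $\eta>0$ works for all $\sigma$.

Let $\lambda_S(\sigma)$ be the fraction of $t\in[0,\eta]$ with $P_t(\sigma)=S$. These $t$ form a possibly empty interval whose length is continuous in $\sigma$. The choice $\bar A=P_\eta(-\sigma)$ has the required properties. ∎

#### A.1.2. Matching shapes

Put $M=k|\mathcal P|$.

**Lemma A.2.** Let $D_S\subset\mathbb R^k$, for $S\in\mathcal P$, be origin-symmetric convex bodies, and let $D(\sigma)=\sum_S\lambda_S(\sigma)D_S$. If $\kappa=\binom{k+1}2$ or $\kappa=2k$, there are $\sigma$ and $0<\rho\le1$ with
$$K^{-1}D(\sigma)\subseteq\rho D(-\sigma)\subseteq KD(\sigma).\tag{1}$$
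In the first case $K=\sqrt k$. In the second, $K$ depends only on $k$ and $M$.

*Proof.* It suffices to find any $\rho>0$, since (1) is invariant under $(\sigma,\rho)\mapsto(-\sigma,1/\rho)$.

*Case $\kappa=\binom{k+1}2$.* Map $\sigma$ to the positive definite matrix of the John ellipsoid of $D(\sigma)$, normalized to trace one. The target is an affine space of dimension $\kappa-1$. By Borsuk–Ulam, some antipodal pair has proportional John ellipsoids. This gives (1).

*Case $\kappa=2k$.* We use a quantitative form of the comparison between tropical and ordinary rank (Develin et al., 2005). List a spanner of each $D_S$, obtaining $v_1,\dots,v_M$. Let $\|\cdot\|_\sigma$ be the norm with unit ball $D(\sigma)$, and put
$$\Lambda(\sigma)=(\log\|v_i\|_\sigma)_{i\le M}.$$

Let $J$ index a spanner of the vectors $v_i/\|v_i\|_\sigma$, and write $v_i=\sum_{j\in J}\xi_{ij}v_j$. The spanner property and the triangle inequality give an index $\pi(i)\in J$ with
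$$\|v_i\|_\sigma/k\le|\xi_{i,\pi(i)}|\,\|v_{\pi(i)}\|_\sigma\le\|v_i\|_\sigma.$$
Thus $\Lambda(\sigma)$ is within $\log k$, in the maximum norm, of the flat
$$\big\{(\log|\xi_{i,\pi(i)}|+a_{\pi(i)})_{i\le M}:a\in\mathbb R^J\big\}.$$
This flat has dimension $k$ and is parallel to the all-ones vector $\mathbf 1$. It is determined by $\pi$, whose image is $J$, so at most $M^M$ flats occur.

Pass to the normed quotient $\mathbb R^M/\mathbb R\mathbf 1$. There, the difference of two such flats has dimension at most $2k-2$. Hence $x(\sigma)=\Lambda(\sigma)-\Lambda(-\sigma)$ is within $2\log k$ of one of at most $M^{2M}$ linear subspaces, each of dimension at most $2k-1$.

A generic linear map $\Pi$ from the quotient to $\mathbb R^{2k-1}$ is injective on all these subspaces. We may therefore take $\|\Pi\|\le1$ and $\|\Pi x\|\ge\varepsilon\|x\|$ on each of them. The constant $\varepsilon>0$ can be chosen to depend only on $k$ and $M$. Indeed, one map works with a uniform constant for all nearby tuples of subspaces, and the space of tuples is compact.

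Borsuk–Ulam gives $\sigma$ with $\Pi x(\sigma)=0$. It follows that
$$\|x(\sigma)\|\le2(1+1/\varepsilon)\log k=:\log\beta.$$
So for some $\rho>0$, the norms of $D(\sigma)$ and $\rho D(-\sigma)$ agree on every $v_i$ within a factor $\beta$. By construction, each of these two bodies contains multiples $\mu_iv_i$ such that it lies in $\sum_i[-\mu_iv_i,\mu_iv_i]$. Each body is therefore contained in $M\beta$ times the other. ∎

#### A.1.3. Equality constraints

**Lemma A.3.** Let $E=\{b\in B:g(b)=c\}$ for real labels $g_w$. Then $\nu(E)\le n^{O_d(1)}\sqrt{|B|}$. If $Y$ has precision $L$, then also
$$\nu(E)=O_{\gamma,d}\big(L^{d-1}n^{\lfloor(\gamma+\kappa_d)/2\rfloor}\big).$$

*Proof.* Use $\kappa=\binom d2$ for the first bound and $\kappa=\kappa_d$ for the second.

**Step 1: cells.** Each vertex is the unique maximizer for an open cone of objectives. This cone meets the relative interior of a facet of $[-1,1]^d$. At the cost of a factor $2d$, and after permuting and negating coordinates, we count only the vertices that are unique maximizers for some objective $(1,\omega)$ with $\omega\in(-1,1)^k$. Fix one bid $b\in E$ for each of them.

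For $S\subseteq[\gamma]$, let $b_S$ be the part of $b$ on the issues in $S$. Define the cell $C_S$ as the set of $\omega\in[-1,1]^k$ such that
$$\langle(1,\omega),\,y(b_S)-y(a)\rangle\ge0$$
for every transversal $a$ of the issues in $S$ with $g(a)=g(b_S)$.

The polytope $C_S$ is determined by $b_S$. If $S\subseteq S'$, then $C_{S'}\subseteq C_S$, because a competitor $a$ of $b_S$ extends to the competitor $a\cup b_{S'\setminus S}$ of $b_{S'}$. Since $C_{[\gamma]}$ has nonempty interior, so does every cell.

Put $D_S=C_S-C_S$. By a fixed rule, choose a spanner of the differences of vertices of $C_S$, and call its vectors the *axes* of $S$. Then $D_S\subseteq\sum_v[-v,v]$, where the sum is over these $k$ axes.

**Step 2: two comparable boxes.** Take $\sigma$ and $\rho$ from Lemma A.2, and the corresponding $A$ from Lemma A.1. With $S$ ranging over $\mathcal P$ and $v$ over its axes, choose

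- a spanner $t_1v_1,\dots,t_kv_k$ of the vectors $\lambda_S(\sigma)v$, and
- a spanner $t'_1v'_1,\dots,t'_kv'_k$ of the vectors $\rho\lambda_S(-\sigma)v$.

Here $v_j$ is an axis of some $S_j\subseteq A$, and $v'_j$ is an axis of some $S'_j\supseteq\bar A$. Define
$$R=\sum_j[-t_jv_j,t_jv_j],\qquad R'=\sum_j[-t'_jv'_j,t'_jv'_j].$$
We have $D_A\subseteq D(\sigma)\subseteq MR$ and $\rho D(-\sigma)\subseteq MR'$. With $K_1=KM$, (1) now gives, for every $j$,
$$\begin{aligned}
&0<t_j,t'_j\le1,\qquad t_jv_j\in K_1R',\\
&t'_jv\in K_1R\quad\text{for every axis }v\text{ of }S'_j,\\
&v\in K_1R\quad\text{for every axis }v\text{ of }A.
\end{aligned}\tag{2}$$

**Step 3: few scales suffice.** Keep the sets and axes fixed, and regard (2) as a system in the $2k$ positive unknowns $t_j,t'_j$, on which $R$ and $R'$ depend. In coordinates, every condition reads
$$\tau\le1\qquad\text{or}\qquad\tau\le(K_1/|\xi|)\,\tau',$$
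where $\tau,\tau'\in\{1,t_1,\dots,t'_k\}$ and $\xi\ne0$ is a coordinate of an axis in the basis $(v_j)$ or $(v'_j)$.

After taking logarithms, this is a feasible system of difference constraints on $2k+1$ nodes. Every node is reachable from the node of the constant $1$, so the shortest-path distances from that node form a solution. Replace $t_j,t'_j$ by this solution. Then (2) still holds, and each $t_j$ is a product of at most $2k$ factors $K_1/|\xi|$.

A vertex of a cell solves a $k\times k$ linear system whose data are $0$, $\pm1$, or signed sums of at most $2\gamma$ entries of $Y$. By Cramer's rule,
$$t_j=K_1^e\,|\Phi(Y)/\Psi(Y)|,\qquad e\in\{0,\dots,2k\},$$
where $\Phi$ and $\Psi$ are integer polynomials that do not vanish at $Y$. Their degrees are $O_d(1)$, and their absolute coefficients sum to $(2\gamma)^{O_d(1)}$.

Let $\Xi$ be the number of values of $\lfloor\log t_j\rfloor$ that occur over all counted vertices. If $Y$ has precision $L$, then $|\Phi(Y)|$ and $|\Psi(Y)|$ lie in $[1,2^{O_{\gamma,d}(L)}]$. Hence $\Xi=O_{\gamma,d}(L)$.

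For real $Y$, we use a variant of a lemma of Goemans (see Radzik, 1992). Let $a\in\mathbb R^I$ list the values at $Y$ of all monomials up to the degree bound, so that $I=n^{O_d(1)}$. Then $\Phi(Y)=\langle p,a\rangle$ for an integer vector $p$ with $\|p\|_\infty\le U$, where $U=n^{O_d(1)}$.

Sort all such vectors $p$ by increasing $|\langle p,a\rangle|$, and greedily select a basis $p_1,\dots,p_I$. Every nonzero $p$ is a combination of the basis vectors $p_1,\dots,p_i$ that occur no later than it. By Cramer's rule, the coefficients are at most $I!\,U^I$ in absolute value. Therefore
$$|\langle p_i,a\rangle|\le|\langle p,a\rangle|\le I\cdot I!\,U^I\,|\langle p_i,a\rangle|.$$
So $\log|\Phi(Y)|$ and $\log|\Psi(Y)|$ lie in a fixed union of at most $I$ intervals of length $n^{O_d(1)}$. Hence $\Xi=n^{O_d(1)}$.

**Step 4: a large piece of the complementary cell.** Let $\omega_0$ be the lexicographically first vertex of $C_A$. Take $\omega\in C_{[\gamma]}$ and put
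$$C'=\omega+\frac1k\sum_jt'_j\,(C_{S'_j}-\omega).$$
This set has three properties.

- It lies in $C_{\bar A}$ by convexity, since $\omega\in C_{S'_j}\subseteq C_{\bar A}$ and $t'_j\le1$.
- It lies in $\omega_0+2kK_1R$. Indeed, (2) gives $t'_jD_{S'_j}\subseteq kK_1R$ and $\omega-\omega_0\in D_A\subseteq kK_1R$.
- It contains a translate of $R/(2k^2K_1)$. Indeed, $C_{S'_j}$ contains a translate of $[0,v'_j]$, so $C'$ contains a translate of $R'/(2k)$. Moreover, $R\subseteq kK_1R'$ by (2).

Round each $t_j$ down to a power of two, obtaining a box $\tilde R$ with $\tilde R\subseteq R\subseteq2\tilde R$. Then
$$\operatorname{vol}\big(C_{\bar A}\cap(\omega_0+4kK_1\tilde R)\big)\ge(2k^2K_1)^{-k}\operatorname{vol}\tilde R.\tag{3}$$

**Step 5: counting.** For each counted vertex, record $\bar A$ and $b_A$. For each $j$, also record $S_j$, the index of $v_j$ among its axes, and $\lfloor\log t_j\rfloor$. There are at most $|\mathcal P|\,Q\,(M\Xi)^k$ records, where $Q$ is the maximum of $\prod_{i\in A}q_i$ over light sets $A$. Since $S_j\subseteq A$, a record determines $\omega_0$ and $\tilde R$.

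Suppose that distinct vertices, represented by $b$ and $b'$, share a record. Then $g(b_{\bar A})=g(b'_{\bar A})$ and $y(b_{\bar A})\ne y(b'_{\bar A})$. Their cells $C_{\bar A}$ meet only in the zero set of the nonzero affine function
$$\omega\mapsto\langle(1,\omega),\,y(b_{\bar A})-y(b'_{\bar A})\rangle,$$
which has volume zero. By (3), at most $(8k^3K_1^2)^k$ vertices share a record. Thus
$$\nu(E)\le2d\,|\mathcal P|\,Q\,(8k^3K_1^2M\Xi)^k.$$

For the first bound, $Q\le\sqrt{n^\kappa|B|}$ and every other factor is $n^{O_d(1)}$. For the second, $Q\le n^{\lfloor(\gamma+\kappa_d)/2\rfloor}$, $\Xi=O_{\gamma,d}(L)$, and the other factors are $O_{\gamma,d}(1)$. ∎

#### A.1.4. Inequality constraints

We first make the labels integral. After scaling, $(h,c)$ solves the system
$$h(b)-c\ge0\quad(b\in H),\qquad h(b)-c\le-1\quad(b\in B\setminus H).$$
Take a basic solution and clear its denominator. Cramer's rule gives integers of $O(n\log n)$ bits. In case (ii), treat $(u,c)$ as the unknowns instead, which gives $O_{\gamma,d}(L)$ bits.

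Subtract $c$ from the labels of the first issue. Now $H=\{b:h(b)\ge0\}$ for integers $|h_w|\le2^\ell$, where $\ell=O(n\log n)$ in case (i) and $\ell=O_{\gamma,d}(L)$ in case (ii).

Next we apply the standard reduction of a threshold to exact thresholds (see Hansen and Podolskii, 2010). Put $h^{(j)}_w=\lfloor h_w/2^j\rfloor$. We claim that
$$H=\bigcup_{j=0}^{\ell}\ \bigcup_{a=0}^{\gamma}\ \{b:h^{(j)}(b)=a\}.$$
Each set on the right lies in $H$, because $h(b)\ge2^jh^{(j)}(b)$. Conversely, for $b\in H$, take the largest $j\le\ell$ with $h^{(j)}(b)\ge0$. If $j=\ell$, every summand is at most $1$. Otherwise $h^{(j)}(b)\le2h^{(j+1)}(b)+\gamma\le\gamma$. This proves the claim.

Since $\nu$ is subadditive over unions, Lemma A.3 proves (i), and proves (ii) for multi-issue negotiation.

For trading, choose one bid of $H$ for each vertex. At least a $1/\gamma$ fraction of these bids have a common size $j$. A uniformly random assignment of items to $j$ issues makes each such bid a transversal with probability $j!/j^j$. Some assignment retains at least this fraction of them, and their contexts remain vertices of the hull of the transversals in $H$. The multi-issue bound with $j\le\gamma$ issues completes the proof of (ii). ∎

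### A.2. Proof of Theorems 3.3(a) and 3.4(a)

Fix one counterpart. Initially $|\Theta|\le(|B|+1)^{d+1}$, and the representative of the true acceptance set is never deleted.

Suppose that the centerpoint predicts a bid incorrectly. The states making the same prediction form an open or closed halfspace of $\mathbb R^{d+1}$ that contains the centerpoint. In either case it includes a closed halfspace containing the centerpoint. At least a $1/(d+2)$ fraction of $\Theta$ is therefore deleted, and step 3 runs $O_d(\log(|B|+1))$ times.

Suppose instead that all replies agree with $H$. The true acceptance and rejection regions are convex, so they contain $\operatorname{conv}y(H)$ and $\operatorname{conv}y(B\setminus H)$, respectively. Thus $H$ is the true acceptance set, and step 5 incurs no regret.

Each run of step 3 costs at most $\nu(H)+\nu(B\setminus H)$. Since $B$ is finite, both sets can be written with a weak linear inequality in $y(b)$, and Lemma 3.2 applies. Summing over the $m$ counterparts gives both bounds. ∎

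### A.3. Proof of Lemma 4.1

Subtract $g^0$ from the labels $g_w$ of the first issue. Append $\gamma-1$ coordinates that record, for each $i\ge2$, the number of items from issue $i$ minus the number from issue $1$. A nonempty set of at most $\gamma$ items now has $g(b)=0$ exactly when it is a transversal meeting the original target.

Put $G_w=\sum_jg_{w,j}(4\gamma W+1)^{j-1}$. The entries of $g(b)$ have absolute value at most $2\gamma W$, so $G(b)=0$ if and only if $g(b)=0$. With $\Gamma=3d\gamma^2W^2$, define
$$y_w=(\Gamma G_w-s_w-W,\ p_w).$$
These contexts have the stated precision. Since $0\le s(b)+W|b|<\Gamma$, the benefit $\mathbf 1[y(b)_1\le0]$ equals $\mathbf 1[G(b)\le0]$.

Choose $N$ values taken by $p(b)$ on $\{G(b)=0\}$. For each chosen value $\pi$, consider the hidden state
$$u=(1,2\pi),\qquad c=\|\pi\|^2-\gamma W-\tfrac12.$$
Then
$$\langle u,y(b)\rangle-c=\Gamma G(b)+\Big[\tfrac12-s(b)+2\langle\pi,p(b)\rangle-\|\pi\|^2+(\gamma-|b|)W\Big].$$
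The bracket has absolute value at most $\frac12+2\gamma W+3(d-1)\gamma^2W^2<\Gamma$. There are therefore three kinds of bids.

- If $G(b)>0$, the bid is accepted for every $\pi$, and has no benefit.
- If $G(b)<0$, the bid is rejected for every $\pi$.
- If $G(b)=0$, the bracket equals $\frac12-\|p(b)-\pi\|^2$. The bid has benefit $1$, and is accepted exactly when $p(b)=\pi$.

Draw $\pi$ independently and uniformly for each counterpart. Present the counterparts in turn, for $\lfloor N/2\rfloor$ steps each, stopping at the horizon.

Condition on the learner's randomness and on the earlier counterparts. Until its first reward from the current counterpart, the learner receives replies that do not depend on $\pi$, and each proposal tests at most one value. With probability at least $1/2$, it therefore earns nothing during this block. The optimal reward is $1$ at every step, and any remaining steps have nonnegative regret. Averaging over the hidden states proves the lemma. ∎

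### A.4. Proof of Lemma 4.2

We use a scalar label $p$, padded with zeros if $d>2$. Put $P=|B|=\prod_iq_i$, and identify the values of issue $i$ with the residues modulo $q_i$. Choose $e_i$ congruent to $1$ modulo $q_i$ and to $0$ modulo the other sizes. For the item $w=(i,x)$, define
$$\alpha_w=e_ix\bmod P,\qquad\beta_w=e_ix^2\bmod P,$$
both in $[0,P)$. Every transversal satisfies $\beta(b)\equiv\alpha(b)^2\pmod P$. Set
$$Z=\frac{\sqrt P}{4\gamma},\qquad Z'=\frac P{2\gamma},\qquad g_w=\big(\lfloor\alpha_w/Z\rfloor,\ \lfloor\beta_w/Z'\rfloor\big).$$

For each integer $0\le X<Z$, let $b_X$ be the transversal formed by its residues. Then $X^2<Z'$, and
$$\alpha(b_X)=X+jP,\qquad\beta(b_X)=X^2+j'P$$
for some $j,j'\in\{0,\dots,\gamma-1\}$. Given $j$ and $j'$, each coordinate of $g(b_X)$ is an integer in a fixed open interval of length $\gamma+1$. Hence one triple $(j,j',g^0)$, with $g^0=g(b_X)$, is shared by at least
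$$\frac Z{\gamma^2(\gamma+1)^2}\ge\frac{\sqrt P}{16\gamma^5}$$
values of $X$.

By shifting the labels of the first issue, define $p(b)=\alpha(b)-jP$ and $s(b)=\beta(b)-j'P$. Each of these values $X$ satisfies $p(b_X)=X$, so the size is as claimed.

It remains to check an arbitrary transversal $b$ with $g(b)=g^0$. Comparing it with one of these $b_X$ gives
$$|p(b)-X|<\gamma Z,\qquad|s(b)-X^2|<\gamma Z'=P/2.$$
Thus $|p(b)|<(\gamma+1)Z\le\sqrt P/2$, so both $p(b)^2$ and $X^2$ lie in $[0,P/4]$. It follows that $|s(b)-p(b)^2|<P$. This difference is divisible by $P$, and is therefore zero. ∎

### A.5. Proof of Lemma 4.3

Let $a=\lfloor(\gamma-d+3)/2\rfloor\ge1$. Identify the values of every issue with $\{0,\dots,q-1\}$. Number the first $2a-1$ issues $0,\dots,2a-2$, and write $x_i$ for the value chosen in issue $i$. Let $g(b)=0$ encode the linear equations
$$\sum_{l=0}^a(-1)^l\binom al x_{j+l}=0,\qquad j=0,\dots,a-2.$$
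They hold exactly when $x_i=F(i)$ for a polynomial $F$ of degree less than $a$.

For $0\le i\le2a-2$, consider the Lagrange coefficients
$$\ell_i=\prod_{\substack{0\le j\le2a-2\\ j\ne i}}\frac{q-j}{i-j}=\binom qi\binom{2a-2-q}{2a-2-i}.$$
They are integers of size $q^{O_\gamma(1)}$. Give the item $(i,x)$ the labels $p=(\ell_ix,0,\dots,0)$ and $s=\ell_ix^2$. Both $F$ and $F^2$ have degree at most $2a-2$. Whenever $g(b)=0$, these issues therefore contribute
$$\sum_i\ell_iF(i)=F(q)\ \text{ to }p(b)_1,\qquad\sum_i\ell_iF(i)^2=F(q)^2\ \text{ to }s(b).$$

Let $Q=\lfloor q/\gamma^{a-1}\rfloor$. If the coefficients of $F$ lie in $\{0,\dots,Q-1\}$, then
$$0\le F(i)\le(Q-1)\sum_{l<a}(\gamma-1)^l\le(Q-1)\gamma^{a-1}<q.$$
All $Q^a$ such polynomials thus occur. Their values $F(q)$ are distinct, by uniqueness of base-$q$ expansions.

Assign one further issue to each of the remaining $d-2$ coordinates of $p$. Its value $x$ contributes $x$ to that coordinate, $x^2$ to $s$, and nothing to $g$. This uses $2a+d-3\in\{\gamma-1,\gamma\}$ issues in total. If one issue remains, give it zero labels.

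Every transversal with $g(b)=0$ satisfies $s(b)=\|p(b)\|^2$, and $p(b)$ takes at least $Q^aq^{d-2}$ values on these transversals. Since $a+d-2=\lfloor(\gamma+d-1)/2\rfloor$, the lemma follows. ∎
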